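\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short convergence proof for spectral neural integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral neural integral equations replace an integral equation of the second kind by its projection on Chebyshev polynomials. The main theorem of Zappala's article on these models says that the projected equations are eventually solvable, and that their solutions converge at the rate of the projection error. Its proof combines index theory with a separate error analysis. We show that one inequality gives solvability, convergence, and both bounds on the rate. The only topological input is Brouwer's fixed point theorem, and the operator is differentiated at a single point. The same inequality produces solutions of the neural equation.
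\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Integral equations (IEs) describe systems with nonlocal interactions, and neural IEs learn such equations from data. Zappala \cite{Zap} proposed to do the learning on Chebyshev coefficients, where integration is a matrix product. The approach rests on \cite[Theorem 3.5]{Zap}, which says that near a nondegenerate solution $u$ the projected equations have solutions, and that these converge to $u$ at the rate of the projection error.

Results of this kind go back to Krasnosel'skii \cite[Chapter 3]{Kra}; see also \cite{KVZ,AP} and the survey \cite{Atk}. There are two standard proofs. The first, followed in \cite{Zap}, obtains existence and convergence from the index theory of completely continuous vector fields, and afterwards linearizes the equation to find the rate. The second shows that a Newton-type map is a contraction; see \cite{Vai,BRR} and \cite[Section 12.7]{AH}. It needs an extra assumption, such as continuity of the derivative at $u$, so it does not give the full theorem (Remark~\ref{rem:contraction}). Its recent nonsmooth extension \cite{BLS} assumes metric regularity, which is not among the hypotheses of \cite{Zap} either.

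The purpose of this article is to show that the linearization, which the first proof needs in any case, makes the rest of that proof unnecessary. The savings are the following.
\begin{itemize}
\item No degree, index or homotopy is used, and $u$ need not be known to be isolated. Existence takes one application of Brouwer's theorem.
\item Convergence is not a separate step. The inequality that gives existence also gives the upper and lower error bounds.
\item No contraction estimate is made, so differentiability at $u$ suffices.
\item The same inequality solves the neural equation, whose solvability is assumed in \cite[Theorem 3.10]{Zap}.
\end{itemize}

The ingredients are classical, and we claim only their arrangement into a short proof of this theorem. The Newton-type map and the form of the two-sided bound are those of Vainikko \cite{Vai}. Applying Brouwer's theorem to a linearized Galerkin problem is a device of finite element analysis, found in Douglas and Dupont \cite{DD} and in Xu \cite{Xu}. Halkin \cite{Hal} used Brouwer's theorem to remove continuous differentiability from the implicit function theorem.

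\section{Methods}

We study the equation
\begin{equation}\label{eqn:IE}
y=T(y)+f,\qquad T(y)(t)=\int_{-1}^{\alpha(t)}G(y(s),t,s)\,ds,
\end{equation}
on $[-1,1]$, with $\alpha(t)=1$ (Fredholm) or $\alpha(t)=t$ (Volterra). Let $C_n$ be the Chebyshev polynomials, $X_N$ the span of $C_0,\dots,C_N$, and $P_N$ the truncation of the Chebyshev series at degree $N$. The projected equation is
\begin{equation}\label{eqn:proj}
y=P_NT(y)+f_N .
\end{equation}
Two choices of $f_N$ occur in \cite{Zap}. Theorem 3.5 there is printed with $f_N=f$, while the method (Equation (12) there) and the proof of the rate use $f_N=P_Nf$. We treat both at once.

Our main proof uses Brouwer's theorem: a continuous self-map of a closed ball in a finite dimensional normed space has a fixed point. It also uses three textbook facts about bounded linear operators on Banach spaces.
\begin{itemize}
\item If $K$ is compact and $1$ is not an eigenvalue of $K$, then $I-K$ has a bounded inverse (Fredholm alternative).
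\item The invertible operators form an open set, on which inversion is continuous (Neumann series).
\item A pointwise convergent sequence of operators is uniformly bounded (Banach--Steinhaus), and hence converges uniformly on compact sets.
\end{itemize}

\section{Theoretical framework and approximation capabilities}

\begin{definition}
Fix an integer $k\ge0$ and $0<\beta<\frac12$. We let $X=C^{k,\beta}([-1,1])$ be the H\"older space with norm
\[
\|y\|=\|y\|_{k,\beta}=\max_{j\le k}\|y^{(j)}\|_\infty+\sup_{s\ne t}\frac{|y^{(k)}(s)-y^{(k)}(t)|}{|s-t|^\beta},
\]
and we write $\mathbb B(y,\rho)$ for its closed balls.
\end{definition}

Let $T$ map $X$ into itself, let $f\in X$, and let $u\in X$ solve Equation~\eqref{eqn:IE}. We address two questions.

\begin{question}\label{q1}
Does Equation~\eqref{eqn:proj} have solutions tending to $u$, and at what rate?
\end{question}

\begin{question}\label{q2}
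Do solutions near $u$ persist when $T$ and $f$ are replaced by neural networks?
\end{question}

We begin with Question~\ref{q1}. Of the hypotheses of \cite{Zap} we keep only the following, for some closed ball $D$ centered at $u$.
\begin{itemize}
\item[(H1)] $T$ is continuous on $D$, the set $T(D)$ is relatively compact, $T$ is Fr\'echet differentiable at $u$, and $1$ is not an eigenvalue of $K=T'(u)$.
\item[(H2)] $T(D)$ lies in a closed subspace $R\subset X$ such that $P_Ny\to y$ for every $y\in R$.
\end{itemize}
Condition (H2) is the standing assumption made in \cite{Zap} just before Equation (11); see also Remark~\ref{rem:H2}. It gives a constant $M$ with $\|P_Ny\|\le M\|y\|$ for all $N$ and all $y\in R$.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, let $f_N\to f$ in $X$, and put $e_N=P_NT(u)+f_N-u$. Then $e_N\to0$, and there are $\rho,c>0$ such that, for all large $N$, Equation~\eqref{eqn:proj} has a solution $u_N\in\mathbb B(u,\rho)$, and every such solution satisfies
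\[
c^{-1}\|e_N\|\le\|u_N-u\|\le c\,\|e_N\| .
\]
In particular:
\begin{itemize}
\item[(i)] $y=P_NT(y)+f$ has solutions converging to $u$ at the same rate as $\|P_NT(u)-T(u)\|\to0$;
\item[(ii)] if $\|P_Nu-u\|\to0$, then $y=P_NT(y)+P_Nf$ has solutions converging to $u$ at the same rate as $\|P_Nu-u\|$.
\end{itemize}
\end{theorem}

\begin{proof}
By (H2), $e_N=(P_N-I)T(u)+(f_N-f)\to0$. Write
\[
T(u+h)=T(u)+Kh+r(h),\qquad \|r(h)\|=o(\|h\|).
\]
On the unit ball, $K$ is the uniform limit as $\tau\to0$ of the maps $h\mapsto(T(u+\tau h)-T(u))/\tau$, each of which has totally bounded range in $R$. So $K$ is compact, and both $K$ and $r$ take values in $R$. It follows that $I-K$ is invertible and that $A_N=I-P_NK$ tends to $I-K$ in operator norm. Hence there is $a$ such that, for large $N$, $A_N$ is invertible and $\|A_N\|,\|A_N^{-1}\|\le a$. Fix $\rho>0$ such that $\mathbb B(u,\rho)\subset D$ and $aM\|r(h)\|\le\frac12\|h\|$ for $\|h\|\le\rho$.

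For $y=u+h$, Equation~\eqref{eqn:proj} reads $A_Nh=e_N+P_Nr(h)$. With $v_N=A_N^{-1}e_N$, this is
\[
h=\Phi_N(h):=v_N+A_N^{-1}P_Nr(h),
\]
and the choice of $\rho$ gives
\begin{equation}\label{eqn:key}
\|\Phi_N(h)-v_N\|\le\tfrac12\|h\|\qquad\text{for }\|h\|\le\rho .
\end{equation}

For large $N$ we have $\|v_N\|\le\rho/2$, so by \eqref{eqn:key} the continuous map $\Phi_N$ sends $\mathbb B(0,\rho)$ into itself. Its values lie in the finite dimensional space $V=\mathbb Rv_N+A_N^{-1}X_N$, so Brouwer's theorem on $V\cap\mathbb B(0,\rho)$ gives a fixed point. At any fixed point $h\in\mathbb B(0,\rho)$, inequality \eqref{eqn:key} says that $\|h-v_N\|\le\frac12\|h\|$, whence
\[
\tfrac23\|v_N\|\le\|h\|\le2\|v_N\| .
\]
Since $a^{-1}\|e_N\|\le\|v_N\|\le a\|e_N\|$, we may take $c=2a$.

For (i) take $f_N=f$. For (ii) take $f_N=P_Nf=P_Nu-P_NT(u)$, which tends to $f$ and gives $e_N=P_Nu-u$.
\end{proof}

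The next three remarks compare the statement with that of \cite{Zap}. The proof above does not depend on them.

\begin{remark}
Part (i) contains the existence and convergence assertions of \cite[Theorem 3.5]{Zap} as printed. Part (ii) is its assertion on the rate, for the equation to which the proof in \cite{Zap} applies. The two parts coincide when $f$ is a polynomial.

In general they must be distinguished, because the rate $\|P_Nu-u\|$ is false for $f_N=f$. Indeed, take the constant operator $T(y)(t)=e^t$ and $f(t)=-e^t$. Then $u=P_Nu=0$, but $u_N=P_Ne^t-e^t\ne0$.

The convergence $\|P_Nu-u\|\to0$ in (ii), which also appears in the statement in \cite{Zap}, is necessary. If solutions $u_N$ tend to $u$, then $e_N=(u_N-u)-P_N(T(u_N)-T(u))\to0$.
\end{remark}

\begin{remark}\label{rem:contraction}
The map $\Phi_N$ need not be a contraction near $0$, even under all the hypotheses of \cite{Zap}. Let $\phi(x)=x^2\sin(1/x)$ with $\phi(0)=0$, and take
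\[
T(y)=1+\int_{-1}^1\phi(y(s))\,ds,\qquad f=-1,\qquad u=0,\qquad D=\mathbb B(0,\tfrac12).
\]
Since $\phi'$ is bounded, dominated convergence shows that $T$ is Fr\'echet differentiable everywhere, with bounded derivative. Here $R$ consists of the constants, $K=0$, and $\Phi_N(h)=T(h)-1$. On constant functions $\Phi_N$ is $x\mapsto2\phi(x)$, which has derivative $-2$ at the points $1/(2\pi j)\to0$.
\end{remark}

\begin{remark}\label{rem:H2}
Besides assuming (H2), the article \cite{Zap} derives it again from two other hypotheses: $T(D)\subset C^{k,\gamma}$ for some $2\beta<\gamma\le1$, and the $P_N$ are uniformly bounded on the closed span of $T(D)$. We check that this implication holds for $k=0$, and that for $k\ge1$ the theorem fails if (H2) is omitted. Thus nothing is lost by assuming (H2).

We use two classical estimates \cite{Riv}. Jackson's theorem and the bound on the Lebesgue constants give, for $0<\gamma\le1$ and $N\ge2$,
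\begin{equation}\label{eqn:Jackson}
\|y-P_Ny\|_\infty\le c_0\,\|y\|_{0,\gamma}\,N^{-\gamma}\log N .
\end{equation}
Markov's inequality is $\|p'\|_\infty\le n^2\|p\|_\infty$ for $p\in X_n$. Since the $\beta$-H\"older seminorm of a polynomial $q$ is at most $(2\|q\|_\infty)^{1-\beta}\|q'\|_\infty^\beta$, it gives
\begin{equation}\label{eqn:Markov}
\|p\|\le3\,n^{2k+2\beta}\|p\|_\infty\qquad(p\in X_n,\ n\ge1).
\end{equation}

Let $k=0$ and $y\in C^{0,\gamma}$. Apply both estimates to the terms of $y-P_Ny=\sum_{j\ge0}(P_{2^{j+1}N}y-P_{2^jN}y)$. This gives $\|y-P_Ny\|=O(N^{2\beta-\gamma}\log N)\to0$. Uniform boundedness extends the convergence to the closed span of $T(D)$, which proves (H2).

Now let $k\ge1$, and put $q_n=(1-t^2)C_n=\frac14(2C_n-C_{n-2}-C_{n+2})$. Chebyshev's differential equation gives $q_n''=-3tC_n'-(n^2+2)C_n$, so $\|q_n\|_{C^{k+1}}=O(n^{2k})$ by Markov's inequality. Hence
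\[
w=\sum_{n=4,16,64,\dots}n^{-2k-2\beta}q_n
\]
converges in $C^{k+1}$. Each $P_Nw$ is a partial sum of this series plus at most two Chebyshev terms of the next summand, so $\sup_N\|P_Nw\|<\infty$ by \eqref{eqn:Markov}.

On the other hand, $C_n^{(k)}(1)=\prod_{i=0}^{k-1}\frac{n^2-i^2}{2i+1}$. By Rolle's theorem applied to the $k+1$ largest zeros of $C_n$, the function $C_n^{(k)}$ vanishes within $O(n^{-2})$ of $1$. Therefore $\|P_nw-P_{n-1}w\|=\frac12n^{-2k-2\beta}\|C_n\|$ stays away from zero along $n=4^j$. The constant operator $T(y)=w$, with $f=0$, satisfies all the hypotheses of \cite{Zap} except (H2), and its projected solutions $u_N=P_Nw$ diverge in $X$.
\end{remark}

We turn to Question~\ref{q2}. Fix a continuous activation function that is not a polynomial. By the universal approximation theorem \cite{LLPS}, every continuous map from a compact subset of $\mathbb R^d$ to $\mathbb R^m$ is a uniform limit of networks with one hidden layer. Networks $G_\theta,g:X_N\to X_N$ act on Chebyshev coefficients. On continuous functions they define the operator
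\[
S(y)=P_N\mathfrak I\,G_\theta(P_Ny)+g(P_Ny).
\]
Here $\mathfrak I$ is the spectral integration of \cite{Zap}. We only use that it is a linear map on polynomials.

\begin{theorem}\label{thm:neural}
Assume {\rm(H1)} and {\rm(H2)}. Suppose that the kernel $G$ is continuous and that $u$ is the only solution of Equation~\eqref{eqn:IE} in $X$. For every $\epsilon>0$ there are $N$ and networks $G_\theta$, $g$ and $\tilde f:[-1,1]\to\mathbb R$ such that:
\begin{itemize}
\item[(a)] $\|S(y)-T(y)\|<\epsilon$ for all $y\in D$, and $\|\tilde f-f\|_\infty<\epsilon$;
\item[(b)] the equation $y=S(y)+\tilde f$ has a solution $\tilde u$ with $P_N\tilde u\in P_N(D)$;
\item[(c)] every such solution satisfies $\|\tilde u-u\|_\infty<\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eqn:Jackson} with $\gamma=\beta$, we have $\|P_Ny-y\|_\infty\to0$ uniformly on $D\cup\{f\}$. Since $G$ is uniformly continuous on compact sets, $\|T(P_Ny)-T(y)\|_\infty\to0$ uniformly on $D$. Each $P_n$ is bounded from $C([-1,1])$ to $X$. So for each $n$ we can choose $N\ge n$ with $\|P_nT(P_Ny)-P_nT(y)\|<1/n$ on $D$.

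Take any $G_\theta$. Choose $g$ within $1/n$ of $P_nT-P_N\mathfrak IG_\theta$, in the norm of $X$, on the compact set $\overline{P_N(D)}$. Choose $\tilde f$ with $\|\tilde f-f\|_\infty+\|P_N(\tilde f-f)\|<1/n$. Then $\|S(y)-P_nT(y)\|<2/n$ on $D$. As $P_nT\to T$ uniformly on $D$, (a) holds for large $n$.

Put $\sigma(y)=S(y)-P_nT(y)+P_N(\tilde f-f)\in X_N$, so that $\|\sigma(y)\|<3/n$ on $D$. Define $\Phi_n$ as before, with $f_n=f$. The continuous map $h\mapsto\Phi_n(h)+A_n^{-1}\sigma(u+h)$ has finite dimensional range, and by \eqref{eqn:key} it sends $\mathbb B(0,\rho)$ into itself for large $n$. Brouwer's theorem gives $y\in D$ with
\[
y=P_nT(y)+f+\sigma(y)=S(y)+f+P_N(\tilde f-f).
\]
Then $\tilde u=S(y)+\tilde f$ satisfies $P_N\tilde u=P_Ny$. Hence $S(\tilde u)=S(y)$, which proves (b).

Finally, for each large $n$ let $\tilde u_n$ be any solution as in (b), say $P_N\tilde u_n=P_Ny_n$ with $y_n\in D$. Then $\tilde u_n=S(y_n)+\tilde f$ and $P_Ny_n=S(y_n)+P_N\tilde f$. So both $\tilde u_n$ and $y_n$ equal $T(y_n)+f+o(1)$ in the uniform norm. The sequence $T(y_n)+f$ is relatively compact in $X$. If it tends to $z$ along a subsequence, then $y_n\to z$ uniformly along that subsequence, so $z=T(z)+f$ and $z=u$. Thus $\tilde u_n\to u$ uniformly. Since the solutions $\tilde u_n$ were arbitrary, (c) holds for large $n$.
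\end{proof}

\begin{remark}
Theorem~\ref{thm:neural} is the counterpart of \cite[Theorem 3.10]{Zap}, with solvability proved. The condition $P_N\tilde u\in P_N(D)$ confines $\tilde u$ to the region where the networks were fitted, and by (b) it is automatic when the neural equation has only one solution. The statement in \cite{Zap} does not ask for (a). Without (a) the condition can be dropped for a trivial reason: take $G_\theta=g=0$ and $\tilde f$ uniformly close to $u$.
\end{remark}

\section{Conclusions}

The convergence theorem for the spectral method reduces to inequality \eqref{eqn:key}. Applied on a ball, it gives a solution of the projected equation. Applied at that solution, it bounds the error from above and below. The proof of Theorem~\ref{thm:main} uses nothing about H\"older spaces or Chebyshev polynomials beyond (H2), so it holds unchanged for bounded finite rank operators $P_N$ on any real Banach space. In particular, it covers multivariate bases whenever they satisfy (H2).

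\end{document}
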